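# Size of the set of aligned states in nonadaptive state tomography with finite data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one-qubit tomography, infidelity $\epsilon$ near a pure state takes about $1/\epsilon$ trials if the state lies on a measurement axis, and about $1/\epsilon^2$ trials in a generic direction. We ask how many states one nonadaptive measurement can be aligned with, and answer in every dimension $d$. With $N$ trials, the largest fraction of pure states near which the expected infidelity is at most $\epsilon$ has order $[N\epsilon^2\log(N\epsilon)]^{d-1}$, until this reaches one. For a fixed measurement, the states that need only $\epsilon^{-\nu}$ trials form a set of packing dimension at most $2(d-1)(\nu-1)$, and a single measurement attains this bound for every $\nu$. For a qubit, the best exponent on an arbitrary set $E$ of directions is $1+\frac12\dim_P E$. Analytic families of target states show exactly three behaviors. A point costs $\epsilon^{-1}$ trials, a curve costs $\epsilon^{-3/2}$, and any family with two or more parameters costs $\epsilon^{-2}/\log(1/\epsilon)$, as much as all pure states together. The maximum likelihood estimator attains all of these rates.

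## I. Introduction

The states prepared in quantum information experiments are usually almost pure, and their reconstructions are usually judged by the infidelity. This combination is statistically delicate. Near the boundary of the state space, the infidelity is linear in the errors of the small eigenvalues, so its expectation can decrease as $N^{-1/2}$ instead of $N^{-1}$ in the number of trials $N$.

Sugiyama, Turner and Murao [1] identified the number of trials $N^*$ beyond which the boundary stops mattering for a qubit. They evaluated it for three orthogonal projective measurements and a Bloch vector of length $r$. It grows as $(1-r)^{-1}$ if the Bloch vector lies on a measurement axis, and as $(1-r)^{-2}$ otherwise. The benefit of outcomes orthogonal to the state was also found for the tetrahedron measurement [2] and in higher dimensions [3]. Adaptive schemes obtain it by turning the apparatus toward the state [4, 5].

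For nonadaptive schemes, the known general results concern the worst state. Ferrie and Blume-Kohout [6] bounded the minimax relative entropy risk of a qubit from below, by $N^{-1/2}$ for discrete measurements and by $(N\log N)^{-1/2}$ for the uniform measurement. Worst-case infidelity bounds with dependence on the dimension are given in [7, 8]. Acharya and Guţă [9] found that the coefficient of $N^{-1/2}$ tends to zero as random bases are added.

These results show that hard states exist, but do not say how many easy ones there can be. The measurement in [1] has six easy directions, and a measurement with more axes has more, each with less weight. It is natural to ask whether exponents between 1 and 2 occur, how large a set of states can enjoy them, and which measurement is best when the target belongs to a known family. To our knowledge these questions have not been studied.

In this paper we answer them for every finite dimension. Section II fixes the setting. Section III determines the number of trials needed near one pure state, and then derives sharp bounds on the volume and the dimension of the easy states and the exact rates for analytic families. Section IV gives one-qubit examples, and Section V concludes.

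## II. Quantum state tomography near pure states

We work on $\mathbb C^d$ with $d\ge2$ and put $k=d-1$. Every POVM can be written as $\Pi(dx)=A_x\,\mu(dx)$, where each $A_x$ is a density matrix and $\mu=\operatorname{Tr}\Pi$ has total mass $d$. The outcome density in the state $\rho$ is $p_\rho(x)=\operatorname{Tr}[\rho A_x]$. The POVM is informationally complete exactly when

$$\kappa:=\min_{\|X\|_2=1}\int\operatorname{Tr}[XA_x]^2\,\mu(dx)>0 .$$

Here and below $X$ and $Y$ are Hermitian, and $\|\cdot\|_1$ and $\|\cdot\|_2$ are the trace and Hilbert–Schmidt norms.

For $\phi$ uniform on the unit sphere of $\mathbb C^n$,

$$\mathbb E\,\langle\phi|X|\phi\rangle^2=\frac{\operatorname{Tr}X^2+(\operatorname{Tr}X)^2}{n(n+1)} .\tag{1}$$

In particular, the uniform POVM $d\,|\phi\rangle\langle\phi|\,d\phi$ has $\kappa=1/(d+1)$.

A *nonadaptive scheme* consists of $N$ POVMs fixed in advance, one for each copy, and an estimator whose values are density matrices. Its *average POVM* selects one of the $N$ POVMs at random and reports the selection with the outcome. When one POVM is repeated, $\rho^{\rm ml}_N$ denotes a maximizer of $\prod_ip_\sigma(x_i)$ over all density matrices $\sigma$.

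The loss is the infidelity

$$\Delta(\rho,\sigma)=1-\Bigl(\operatorname{Tr}\sqrt{\sqrt\rho\,\sigma\sqrt\rho}\Bigr)^2 ,$$

whose square root is a metric [10]. For a unit vector $\psi$ let

$$U(\psi,t)=\{\rho:\langle\psi|\rho|\psi\rangle\ge1-t\}.$$

We write $\operatorname{vol}$ for the unitarily invariant probability measure on pure states. The pure states in $U(\psi,t)$ have volume $t^k$.

For a qubit with Bloch vector $\boldsymbol s=r\boldsymbol e$ and Fisher matrix $F_{\boldsymbol s}$, the threshold of [1] is

$$N^*=\frac{2\,\boldsymbol e\cdot F_{\boldsymbol s}^{-1}\boldsymbol e}{(1-r)^2}.\tag{2}$$

To compare arbitrary schemes we need an operational notion of an easy state. Accuracy at $\psi$ alone is not enough, because an estimator may simply assume that the state is pure, and that is a different problem [11]. We therefore require accuracy for slightly noisy versions of $\psi$ as well.

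**Definition.** A scheme *resolves $\psi$ at accuracy $\epsilon$* if its expected infidelity is at most $\epsilon$ for every true state in $U(\psi,50\epsilon)$.

Replacing 50 by a larger number changes only the constants below.

## III. Theoretical analysis

Throughout, $0<\epsilon\le1/100$. The symbols $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line. A constant $C_\kappa$ may also depend on a lower bound for $\kappa$.

### A. Number of trials needed at one state

Fix $\psi$, and let $Q=\mathbb 1-|\psi\rangle\langle\psi|$ and $u(x)=\langle\psi|A_x|\psi\rangle$. Define

$$\|X\|_{\psi,\epsilon}^2=\int\frac{\operatorname{Tr}[XA_x]^2}{u(x)+\epsilon}\,\mu(dx),$$

$$J_\psi(\epsilon)=\min_{Y=QYQ,\ \|Y\|_2=1}\|Y\|^2_{\psi,\epsilon},\qquad N_\psi(\epsilon)=\frac1{\epsilon^2\,[1+J_\psi(\epsilon)]}.\tag{3}$$

Thus $J_\psi$ is the information carried by the worst direction in the block of small eigenvalues. Since $\epsilon J_\psi(\epsilon)$ is nondecreasing, $N_\psi(\epsilon)$ decreases with $\epsilon$. We need four further properties.

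**(i) Range.** From $\operatorname{Tr}[XA]^2\le\operatorname{Tr}[X^2A]$ we get $\|X\|^2_{\psi,\epsilon}\le\|X\|_2^2/\epsilon$. Hence

$$\frac1{2\epsilon}\le N_\psi(\epsilon)\le\frac1{\epsilon^2}.\tag{4}$$

**(ii) Stability.** If $\psi'$ is pure and $\Delta(\psi,\psi')\le\epsilon$, then

$$1+J_{\psi'}(\epsilon)\le81\,[1+J_\psi(\epsilon)].\tag{5}$$

Indeed, up to a phase, $\psi'=R\psi$ for a unitary $R$ with $\|R-\mathbb 1\|_{\rm op}^2\le2\epsilon$. Since $\sqrt u=\|A_x^{1/2}\psi\|$, we have $u+\epsilon\le5(u'+\epsilon)$. If $Y$ attains $J_\psi$, then $Y'=RYR^\dagger$ is admissible for $\psi'$ and $\|Y'-Y\|_2^2\le8\epsilon$. By (i), $J_{\psi'}\le5\|Y'\|^2_{\psi,\epsilon}\le10(J_\psi+8)$.

**(iii) Refinement.** Splitting each $A_x$ into its eigenprojectors cannot decrease $J_\psi$, because $a^2/b$ is jointly convex. When bounding $J_\psi$ from above we may therefore assume $A_x=|\phi\rangle\langle\phi|$.

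**(iv) Decoupling.** For every $X$,

$$(1+J_\psi)\,\|QXQ\|_2^2\le C_\kappa\|X\|^2_{\psi,\epsilon}.\tag{6}$$

To see this, note that $|\operatorname{Tr}[(X-QXQ)A_x]|\le2\|X\|_2\sqrt{u}$, so $\|X-QXQ\|^2_{\psi,\epsilon}\le4d\|X\|_2^2$. The left side of (6) is then at most $2\|X\|^2_{\psi,\epsilon}+(8d+1)\|X\|_2^2$. Finally, $\|X\|_2^2\le2\|X\|^2_{\psi,\epsilon}/\kappa$.

For a qubit, $N_\psi(\epsilon)$ is the threshold (2) at $r=1-2\epsilon$, up to factors depending on $\kappa$. At that state the outcome density lies between $(u+\epsilon)/2$ and $u+\epsilon$. So $N^*$ is comparable to $\epsilon^{-2}\max\|QXQ\|_2^2/\|X\|^2_{\psi,\epsilon}$, where the maximum is over traceless $X$. Equation (6) bounds this from above, and $X=Q-|\psi\rangle\langle\psi|$ bounds it from below.

**Result 1.**

(a) *If a nonadaptive scheme resolves $\psi$ at accuracy $\epsilon$, then $N\ge c\,N_\psi(\epsilon)$, where $N_\psi$ refers to its average POVM.*

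(b) *If an informationally complete POVM is repeated $N\ge C_\kappa N_\psi(\epsilon)$ times, the maximum likelihood estimator resolves $\psi$ at accuracy $\epsilon$.*

*Proof of (a).* We use Le Cam's two-point method, in the spirit of [6, 12]. Rescale a minimizer in (3) so that $\|Y\|_1=1$, and let $Y_\pm$ be its positive and negative parts. Put

$$B_\pm=49\epsilon Y_\pm+\frac\epsilon kQ,\qquad\rho_\pm=(1-\operatorname{Tr}B_\pm)|\psi\rangle\langle\psi|+B_\pm .$$

These states commute and belong to $U(\psi,50\epsilon)$. Their infidelity is at least half the squared distance between the square roots of their spectra. The inequality $(\sqrt{a+b}-\sqrt b)^2\ge(a-b)/2$ then gives $\Delta(\rho_+,\rho_-)\ge12\epsilon$.

By the triangle inequality, the two losses of any estimate sum to at least $6\epsilon$. The two expected losses therefore sum to at least $6\epsilon(1-\mathrm{TV})$, where $\mathrm{TV}$ is the total variation distance between the data distributions. Resolution forces $\mathrm{TV}\ge2/3$.

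On the other hand, $p_{\rho_\pm}\ge(u+\epsilon)/(4k)$. Subadditivity of the squared Hellinger distance gives, for the average POVM,

$$\mathrm{TV}^2\le N\int\frac{(p_{\rho_+}-p_{\rho_-})^2}{p_{\rho_+}+p_{\rho_-}}\,d\mu\le2kN(49\epsilon)^2\,\bigl\|Y-(\operatorname{Tr}Y)|\psi\rangle\langle\psi|\bigr\|^2_{\psi,\epsilon}.$$

The last squared norm is at most $2(J_\psi+1)$, because $\|Y\|_2\le1$ and $\int u\,d\mu=1$. This proves (a). ∎

*Proof of (b).* Let $\rho$ be the true state and define

$$D(\sigma)=\int\frac{(p_\sigma-p_\rho)^2}{p_\sigma+p_\rho}\,d\mu ,$$

with $0/0=0$. We first bound $D$ at the estimate, and then convert $D$ into infidelity.

*Step 1.* We claim that, for every POVM and every $\rho$,

$$\mathbb E\,D(\rho^{\rm ml}_N)\le C/N.\tag{7}$$

The starting point is the usual midpoint argument for convex models [13]. On $\{p_\rho>0\}$ put

$$\ell_\sigma=\frac{p_\sigma-p_\rho}{p_\rho}\ge-1,\qquad g_\sigma=\frac{\ell_\sigma}{2+\ell_\sigma}.$$

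Write $\langle\cdot\rangle$ for the mean under $p_\rho$ and $\langle\cdot\rangle_N$ for the sample mean. Then

$$\langle g_\sigma\rangle=-\tfrac12D(\sigma),\qquad\langle g_\sigma^2\rangle\le D(\sigma),\qquad|g_\sigma|\le\min(1,|\ell_\sigma|)\le3|g_\sigma| .$$

The log-likelihood is concave, so it is nondecreasing along the segment from $\rho$ to $\rho^{\rm ml}_N$. For $\sigma$ on this segment, differentiating at $(\rho+\sigma)/2$ gives $\langle g_\sigma\rangle_N\ge0$. Hence $D(\rho^{\rm ml}_N)\ge\delta^2$ implies, by continuity of $D$,

$$Z:=\sup_{D(\sigma)\le\delta^2}\bigl|\langle g_\sigma\rangle_N-\langle g_\sigma\rangle\bigr|\ge\delta^2/2 .$$

From the compact set $\{\sigma-\rho:D(\sigma)\le\delta^2\}$ choose a basis $\sigma_i-\rho$ of its linear span with maximal volume. By Cramer's rule, every element of the set has coordinates of modulus at most one in this basis. So $|\ell_\sigma|\le\sum_i|\ell_{\sigma_i}|$, and all these $|g_\sigma|$ are bounded by

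$$\Phi=\min\Bigl(1,\,3\sum_i|g_{\sigma_i}|\Bigr),\qquad\langle\Phi^2\rangle\le9d^4\delta^2 .$$

The $g_\sigma$ are a fixed monotone function of elements of a vector space of dimension at most $d^2$. They therefore form a VC-subgraph class whose index is bounded in terms of $d$ [14, Lemmas 2.6.15 and 2.6.18]. For such a class with envelope $\Phi$, the maximal inequality [14, Theorems 2.6.7 and 2.14.1] states that

$$\mathbb EZ^4\le CN^{-2}\,\mathbb E\langle\Phi^2\rangle_N^2 .$$

The last expectation is at most $\langle\Phi^2\rangle^2+\langle\Phi^2\rangle/N$. For $N\delta^2\ge1$, Markov's inequality now gives $\Pr[D(\rho^{\rm ml}_N)\ge\delta^2]\le C(N\delta^2)^{-2}$. Integrating over $\delta^2$ proves (7).

*Step 2.* Let $\rho\in U(\psi,50\epsilon)$ and let $\sigma$ be any state. Put $X=\sigma-\rho$, $y=\|QXQ\|_1$ and $\tau=N_\psi(\epsilon)D(\sigma)$. Since the densities are at most one, (4) gives

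$$\|X\|_2^2\le2D(\sigma)/\kappa\le C_\kappa\epsilon\tau .\tag{8}$$

Every state satisfies $\sigma\le2|\psi\rangle\langle\psi|+2Q\sigma Q$. Hence $p_\rho+p_\sigma\le4(u+50\epsilon+y)$, and $\|X\|^2_{\psi,\epsilon}\le4(50+y/\epsilon)D(\sigma)$. With (6) this yields $(y/\epsilon)^2\le C_\kappa(1+y/\epsilon)\tau$, so

$$y\le C_\kappa\,\epsilon\,(\sqrt\tau+\tau).\tag{9}$$

Next we show that

$$\Delta(\rho,\sigma)\le y+C\sqrt\epsilon\,\|X\|_2+C\|X\|_2^2 .\tag{10}$$

This is trivial if $\|X\|_2>1/4$. Otherwise both states have overlap at least $1/4$ with $\psi$. Write

$$\rho=|\xi\rangle\langle\xi|+S,\qquad\xi=\frac{\rho\psi}{\sqrt{\langle\psi|\rho|\psi\rangle}},\qquad S=QSQ\ge0,$$

and decompose $\sigma$ in the same way with $\xi'$ and $S'$. Then $\|\xi-\xi'\|\le C\|X\|_2$ and $\|Q\xi\|^2\le50\epsilon$, so

$$\|S-S'\|_1\le y+2\sqrt{50\epsilon}\,\|\xi-\xi'\|+\|\xi-\xi'\|^2 .$$

Uhlmann's theorem, applied to the factors $(\xi,\sqrt S)$ and $(\xi',\sqrt{S'})$, gives

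$$\Delta(\rho,\sigma)\le\|\xi-\xi'\|^2+\|\sqrt S-\sqrt{S'}\|_2^2 .$$

The last term is at most $\|S-S'\|_1$ by the Powers–Størmer inequality [15]. This proves (10).

Equations (8)–(10) give $\Delta(\rho,\sigma)\le C_\kappa\epsilon(\sqrt\tau+\tau)$. By (7),

$$\mathbb E\,\Delta(\rho,\rho^{\rm ml}_N)\le C_\kappa\,\epsilon\left(\sqrt{\frac{N_\psi(\epsilon)}N}+\frac{N_\psi(\epsilon)}N\right),$$

which proves (b). ∎

### B. Two kinds of measurement

Any probability measure $\pi$ on unit vectors defines a POVM with three parts: the elements $\frac12|\phi\rangle\langle\phi|\,\pi(d\phi)$, one element completing these to $\frac12\mathbb 1$, and one half of the uniform POVM. It satisfies

$$\kappa\ge\frac1{2(d+1)},\qquad\|Y\|^2_{\psi,\epsilon}\ge\frac12\int\frac{\langle\phi|Y|\phi\rangle^2}{|\langle\phi|\psi\rangle|^2+\epsilon}\,\pi(d\phi).\tag{11}$$

For all of these POVMs, the constant in Result 1(b) depends only on $d$.

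**Alignment with a distribution of states.** Given a probability measure $\lambda$ on pure states, draw $\chi$ from $\lambda$, and then draw $\phi$ uniformly from the unit sphere of $\chi^\perp$.

Suppose that $\Delta(\chi,\psi)\le\epsilon$. Then $|\langle\phi|\psi\rangle|^2\le\epsilon$. The projection from $\psi^\perp$ to $\chi^\perp$ has singular values at least $\sqrt{1-\epsilon}$, so the compression of $Y=QYQ$ to $\chi^\perp$ has norm at least $(1-\epsilon)\|Y\|_2$. By (1) and (11),

$$N_\psi(\epsilon)\le\frac C{\epsilon\,\lambda(U(\psi,\epsilon))}.\tag{12}$$

**Alignment with a cap.** Fix $\psi_0$ and $0<\theta\le1$. Let $\pi$ be the uniform measure conditioned on the slab $|\langle\phi|\psi_0\rangle|\le2\theta$. For a uniform vector, the squared overlap with a fixed vector has density $k(1-u)^{k-1}$, so the slab has measure at most $4k\theta^2$.

For every pure $\psi\in U(\psi_0,\theta^2)$, the slab contains all $\phi$ with $u=|\langle\phi|\psi\rangle|^2\le\theta^2$. Given such a value of $u$, the vector $Q\phi$ is uniform on a sphere of radius $\sqrt{1-u}$. Hence

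$$J_\psi(\epsilon)\ge\frac c{\theta^2}\int_0^{\theta^2/2}\frac{(1-u)^{k+1}}{u+\epsilon}\,du,\qquad N_\psi(\epsilon)\le\frac{C\,\theta^2}{\epsilon^2\log(1+\theta^2/\epsilon)}.\tag{13}$$

The bound for $\theta=1$ also holds for the uniform POVM itself.

### C. Volume of the resolved states

**Result 2.**

(a) *For any nonadaptive scheme with $N$ trials, the states resolved at accuracy $\epsilon$ lie in a set of volume at most*

$$\bigl[C\,N\epsilon^2\log(2+N\epsilon)\bigr]^{d-1}.$$

(b) *If $N\epsilon\ge C$, there is a POVM for which the maximum likelihood estimator resolves a set of volume at least*

$$\min\Bigl\{1,\ \bigl[c\,N\epsilon^2\log(2+N\epsilon)\bigr]^{d-1}\Bigr\}.$$

The reason for the power $d-1$ is that an easy state must be nearly orthogonal to $d-1$ independent measurement vectors, and such vectors nearly determine it. We make this precise with a determinant. The argument is the hyperplane case of the transversality counting used in multilinear Kakeya estimates [16].

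*Proof.* We show that, for every POVM and every $L>0$,

$$\operatorname{vol}\{\psi:J_\psi(\epsilon)\ge L\}\le2\left[\frac dL\log\Bigl(1+2\Bigl(\frac d{L\epsilon}\Bigr)^k\Bigr)\right]^k.\tag{14}$$

By (iii) we may assume that the POVM has rank one. Call the set in (14) $G$, and define an operator on $\psi^\perp$ by

$$M_\psi=\int\frac{Q|\phi\rangle\langle\phi|Q}{|\langle\phi|\psi\rangle|^2+\epsilon}\,\mu(d\phi).$$

Taking $Y=|v\rangle\langle v|$ in (3) and using $|\langle v|\phi\rangle|^4\le|\langle v|\phi\rangle|^2$ shows that $M_\psi\ge J_\psi$. Thus $\det M_\psi\ge L^k$ on $G$.

Let $\Gamma\le1$ be the Gram determinant of $\phi_1,\dots,\phi_k$, and put $w_j=\langle\phi_j|\psi\rangle$. The Gram determinant of the vectors $Q\phi_j$ is at most $\Gamma$. The Cauchy–Binet formula therefore gives

$$\det M_\psi\le\frac1{k!}\int\Gamma\,\prod_{j=1}^k\frac{\mu(d\phi_j)}{|w_j|^2+\epsilon}.\tag{15}$$

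Fix linearly independent $\phi_j$, and let $\psi$ be uniform on the unit sphere of $\mathbb C^{k+1}$. Its projection on their span is uniform in the unit ball of $\mathbb C^k$, which has volume $\pi^k/k!$. The linear map from this projection to $w=(w_1,\dots,w_k)$ has real Jacobian $\Gamma$. So the density of $w$ is at most $k!/(\pi^k\Gamma)$, and the factor $\Gamma$ in (15) cancels.

For any $T>0$,

$$\prod_j\frac1{|w_j|^2+\epsilon}\le\prod_j\frac{\mathbf 1[\,|w_j|^2\le T\epsilon\,]}{|w_j|^2+\epsilon}+\frac1{T\epsilon^k}.$$

Each factor in the first term integrates over $\mathbb C$ to $\pi\log(1+T)$. Integrating (15) over $G$, and recalling that $\mu$ has mass $d$, we obtain

$$L^k\operatorname{vol}G\le d^k\log^k(1+T)+\frac{d^k}{T\epsilon^k}\operatorname{vol}G .$$

The choice $T=2(d/(L\epsilon))^k$ proves (14).

By Result 1(a), every resolved state has $1+J_\psi\ge c/(N\epsilon^2)$. If the right side is at most 2, part (a) is trivial for a large enough $C$. Otherwise it follows from (14) with $L=c/(2N\epsilon^2)$.

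For (b), use the cap measurement with $\theta^2=\min(1,t)$, where $t=c_0N\epsilon^2\log(2+N\epsilon)$. The bound in (13) increases with $\theta^2$, so we may evaluate it at $t$. When $N\epsilon$ is large in terms of $c_0$, we have $1+t/\epsilon\ge2+N\epsilon$. Then $N_\psi(\epsilon)\le Cc_0N$ throughout the cap. For small $c_0$, Result 1(b) applies, and the cap has volume $\theta^{2k}$. ∎

An infidelity ball of radius $\epsilon$ has volume $\epsilon^k$. So when $\epsilon$ is of order $1/N$, the resolved states have the volume of only a bounded number of such balls, however many axes are measured.

### D. Dimension of the aligned states

We now fix the POVM and let $\epsilon\to0$. Define

$$\nu(\psi)=\limsup_{\epsilon\to0}\frac{\log N_\psi(\epsilon)}{\log(1/\epsilon)},\qquad E_\nu=\{\psi:\nu(\psi)\le\nu\}.$$

By (4), $1\le\nu(\psi)\le2$, and the two endpoints are the cases found in [1]. For an informationally complete POVM, Result 1 says that maximum likelihood resolves $\psi$ at accuracy $N^{-1/\nu(\psi)+o(1)}$. No estimator achieves a better exponent for all large $N$.

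We write $\dim_H$ and $\dim_P$ for the Hausdorff and packing dimensions in the metric $\sqrt\Delta$. Recall that $\dim_H\le\dim_P$, and that $\dim_PE$ is the infimum, over countable covers of $E$, of the supremum of the upper box dimensions of the covering sets [17].

**Result 3.**

(a) *Every POVM satisfies $\dim_PE_\nu\le2(d-1)(\nu-1)$ for $1\le\nu\le2$.*

(b) *There is an informationally complete POVM with $\dim_HE_\nu=\dim_PE_\nu=2(d-1)(\nu-1)$ for all $\nu\in[1,2]$.*

(c) *Every set $E$ with $\dim_PE\le2(\nu-1)$ is contained in $E_\nu$ for some informationally complete POVM.*

*In particular, for every nonempty set $E$ of pure qubit states,*

$$\min_{\Pi}\ \sup_{\psi\in E}\nu(\psi)=1+\tfrac12\dim_PE .\tag{16}$$

*Proof of (a).* The case $\nu=2$ is trivial. Let $\nu<\nu'<2$. The set $E_\nu$ is covered by the countably many sets

$$E^{(n)}=\{\psi:N_\psi(\epsilon)\le\epsilon^{-\nu'}\text{ for all }\epsilon\le1/n\},\qquad n\ge100 .$$

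For small $\epsilon$, (5) shows that $J\ge c\,\epsilon^{\nu'-2}$ at all pure states within distance $\sqrt\epsilon$ of $E^{(n)}$. By (14), these states have volume at most $[C\epsilon^{2-\nu'}\log(1/\epsilon)]^k$.

A ball of radius $\sqrt\epsilon$ has volume $\epsilon^k$. So at most $[C\epsilon^{1-\nu'}\log(1/\epsilon)]^k$ disjoint balls of this radius can be centered in $E^{(n)}$. Its upper box dimension is therefore at most $2k(\nu'-1)$. Letting $\nu'\downarrow\nu$ proves (a). ∎

*Proof of (c).* For each $n\ge1$, cover $E$ by sets $E_{n,i}$, $i\ge1$, of upper box dimension less than $2(\nu-1)+1/n$. Let $\lambda_{n,i,j}$ be uniform on a smallest $2^{-j}$-net of $E_{n,i}$. Let $\lambda$ be the mixture of these measures with weights proportional to $2^{-n-i}j^{-2}$.

For $\psi\in E_{n,i}$, apply (12) at $\epsilon=4^{-j}$ and use monotonicity in $\epsilon$. This gives $\nu(\psi)\le\nu+1/(2n)$, and $n$ is arbitrary. ∎

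*Proof of (b).* Fix $\gamma=\nu-1$. We use sets defined by restricting binary digits [18], because they hardly grow under addition. Let

$$\mathcal D=\bigcup_{j\ge0}\bigl\{j^2+1,\dots,j^2+\lfloor\gamma(2j+1)\rfloor\bigr\},\qquad B=\Bigl\{\sum_{i\in\mathcal D}b_i2^{-i}:b_i\in\{0,1\}\Bigr\}.$$

The set $\mathcal D\cap[1,n]$ has $\gamma n+O(\sqrt n)$ elements, arranged in $O(\sqrt n)$ runs. Let $E$ consist of the states

$$\psi\propto(1,z),\qquad z\in\mathbb C^k,\qquad\operatorname{Re}z_i,\ \operatorname{Im}z_i\in B .$$

Independent fair digits give each cube of side $2^{-n}$ mass at most $2^{-2k\gamma n+O(\sqrt n)}$. The mass distribution principle [17] yields $\dim_HE\ge2k\gamma$.

A run of length $l$ contributes at most $2^{l+1}$ possible values to a sum or difference of two elements of $B$. Hence $B$, $B+B$ and $B-B$ have $2^{-n}$-nets of size $2^{\gamma n+O(\sqrt n)}$.

Let $a$ range over the $k^2$ vectors $e_i$, $e_i+e_j$ and $e_i+\mathrm ie_j$, where $i<j$. For each $a$, the values of $\langle a|z\rangle$ on $E$ have a $2^{-n}$-net $\mathcal Z_{a,n}$ of size at most $2^{2\gamma n+O(\sqrt n)}$. Let $\pi_n$ be uniform on the normalized vectors $(-\bar\zeta,a)$ with $\zeta\in\mathcal Z_{a,n}$. Let $\pi$ be the mixture of the $\pi_n$ with weights proportional to $n^{-2}$.

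Fix $\psi\in E$ and $Y=QYQ$ with $\|Y\|_2=1$. The map $Va=(-\langle z|a\rangle,a)$ takes $\mathbb C^k$ onto $\psi^\perp$ and has singular values at least one. Thus $\|V^\dagger YV\|_2\ge1$. By polarization, one of the $k^2$ vectors satisfies $|\langle Va|Y|Va\rangle|\ge c$.

For this $a$, some $(-\bar\zeta,a)$ is within $2^{-n}$ of $Va$. Its norm lies between 1 and $C$. For large $n$, its normalization $\phi$ therefore satisfies

$$|\langle\phi|\psi\rangle|^2\le4^{-n},\qquad|\langle\phi|Y|\phi\rangle|\ge c .$$

At $\epsilon=4^{-n}$ this vector has $\pi$-mass at least $\epsilon^{\gamma+o(1)}$. By (11), $J_\psi(\epsilon)\ge\epsilon^{\gamma-1+o(1)}$, and so $E\subset E_\nu$.

Finally, mix the measures $\pi$ for all rational $\gamma\in[0,1]$ with positive weights. This costs only a constant factor in each of the lower bounds on $J_\psi$. Since $E_\nu$ increases with $\nu$, we get $\dim_HE_\nu\ge2k(\nu-1)$ for every $\nu$. Part (a) gives equality. ∎

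### E. Analytic families of target states

In an experiment, the target often depends on a few control parameters. An *analytic family with $m$ parameters* is a map $x\mapsto\psi(x)$ from $[0,1]^m$ to unit vectors that is real analytic on a neighborhood of the cube. We require the tangent vectors

$$t_j=\partial_j\psi-\langle\psi|\partial_j\psi\rangle\,\psi$$

to be linearly independent over $\mathbb R$ at every point.

For large $d$, Result 3 leaves room for families with many parameters to beat the exponent 2. No analytic family does so.

**Result 4.** *Consider the least $N$ for which a nonadaptive scheme resolves every member of an analytic family at accuracy $\epsilon$. Up to factors depending only on the family and on $d$, it equals*

$$\begin{cases}\epsilon^{-1},&m=0,\\ \epsilon^{-3/2},&m=1,\\ \epsilon^{-2}/\log(1/\epsilon),&m\ge2.\end{cases}$$

*Each order is attained by maximum likelihood with a POVM that does not depend on $\epsilon$.*

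*Proof.* Constants in this proof may depend on the family.

For sufficiency when $m\le1$, use (12) with $\lambda$ the image of Lebesgue measure, which satisfies $\lambda(U(\psi,\epsilon))\ge c\,\epsilon^{m/2}$ on the family. When $m\ge2$, use (13) with $\theta=1$. In both cases apply Result 1(b).

For necessity, Result 1(a) reduces the problem to finding a member with small $J_\psi$. The case $m=0$ is (4). If $m>2$, restrict to a two-dimensional face of the cube. By (iii), assume that the POVM has rank one.

For a unit vector $\phi$ put $w(x)=\langle\phi|\psi(x)\rangle$. Uniformly in $\phi$, the derivatives of $w$ are bounded and

$$\langle\phi|t_j\rangle=\partial_jw+O(|w|).\tag{17}$$

We use Gabrielov's finiteness theorem [19]: the fibers of a coordinate projection of a compact semianalytic set have a bounded number of connected components. Apply it with $\phi$ and the value of $w$ as parameters. It shows that $w$ takes each value at no more than $K$ isolated points, where $K$ is independent of $\phi$. The same holds for $\operatorname{Re}w$ and $\operatorname{Im}w$.

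For $m=1$ take $Y=|t_1\rangle\langle t_1|$, whose norm is bounded below. By (17),

$$\langle\phi|Y|\phi\rangle^2\le C\bigl(|\operatorname{Re}w'|+|\operatorname{Im}w'|+|w|^2\bigr).$$

For $f=\operatorname{Re}w$ or $f=\operatorname{Im}w$, a change of variables gives

$$\int_0^1\frac{|f'|}{f^2+\epsilon}\,dx\le\frac{K\pi}{\sqrt\epsilon}.$$

Integrating over the POVM yields $\int_0^1J_{\psi(x)}(\epsilon)\,dx\le C\epsilon^{-1/2}$. Some member therefore has $N_\psi(\epsilon)\ge c\,\epsilon^{-3/2}$.

For $m=2$ take

$$Y=\frac{\mathrm i}2\bigl(|t_1\rangle\langle t_2|-|t_2\rangle\langle t_1|\bigr).$$

Its norm is bounded below, by real independence and compactness, because

$$2\|Y\|_2^2=\|t_1\|^2\|t_2\|^2-\operatorname{Re}\bigl(\langle t_1|t_2\rangle^2\bigr)\ge\|t_1\|^2\|t_2\|^2-(\operatorname{Re}\langle t_1|t_2\rangle)^2 .$$

By (17),

$$\langle\phi|Y|\phi\rangle=\operatorname{Im}\bigl(\overline{\partial_1w}\,\partial_2w\bigr)+O(|w|).$$

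The leading term is exactly the Jacobian determinant $\det Dw$ of $w$, viewed as a map into $\mathbb R^2$. Hence $\langle\phi|Y|\phi\rangle^2\le C(|\det Dw|+|w|^2)$. The area formula gives

$$\int_{[0,1]^2}\frac{|\det Dw|}{|w|^2+\epsilon}\,dx\le K\int_{|\zeta|\le1}\frac{d^2\zeta}{|\zeta|^2+\epsilon}=K\pi\log(1+1/\epsilon).$$

Integrating over the POVM yields $\int J_{\psi(x)}(\epsilon)\,dx\le C\log(1/\epsilon)$. Some member therefore has $N_\psi(\epsilon)\ge c\,\epsilon^{-2}/\log(1/\epsilon)$. ∎

The three orders correspond to infidelities $N^{-1}$, $N^{-2/3}$ and $(N\log N)^{-1/2}$. For example, the real pure states of a qubit form a circle and admit the rate $N^{-2/3}$. For $d\ge3$ they contain a two-parameter family, so knowing that the target is real does not improve the order.

## IV. One-qubit examples

The three behaviors can be seen directly in the threshold (2). Besides the XYZ measurement of [1], consider the uniform POVM and an *equatorial* measurement. The latter measures $\sigma_3$ with probability $1/3$, and otherwise measures along a uniformly random axis in the equatorial plane.

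By symmetry, $\boldsymbol e$ is an eigenvector of the Fisher matrix for the uniform POVM, and also for the equatorial measurement when $\boldsymbol e$ lies on the equator. With $b=\sqrt{1-r^2}$, the two eigenvalues are

$$\frac12\int_{-1}^1\frac{t^2\,dt}{1+rt}=\frac{\operatorname{artanh}r-r}{r^3},\qquad\frac23\int_0^{2\pi}\frac{\cos^2\vartheta}{1+r\cos\vartheta}\,\frac{d\vartheta}{2\pi}=\frac2{3b(1+b)}.$$

Table I lists the resulting thresholds.

**Table I.** Closed forms of $N^*$ and their values to three digits.

| Measurement and direction | $N^*$ | $r=0.9$ | $r=0.99$ | $r=0.999$ |
|---|---|---|---|---|
| XYZ, on an axis | $\dfrac{6(1+r)}{1-r}$ | 114 | $1.19\times10^3$ | $1.20\times10^4$ |
| Equatorial, anywhere on the equator | $\dfrac{3b(1+b)}{(1-r)^2}$ | 188 | $4.83\times10^3$ | $1.40\times10^5$ |
| Uniform, any direction | $\dfrac{2r^3}{(\operatorname{artanh}r-r)(1-r)^2}$ | 255 | $1.17\times10^4$ | $7.12\times10^5$ |
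| XYZ, direction $(1,1,0)/\sqrt2$ | $\dfrac{3(2-r^2)}{(1-r)^2}$ | 357 | $3.06\times10^4$ | $3.01\times10^6$ |

The second row grows as $(1-r)^{-3/2}$. By Result 4, no measurement has a smaller order on the whole equator. At $r=0.999$, randomizing the phase of the measurement lowers the worst equatorial threshold of XYZ by a factor of about 21.

Finitely many settings suffice for a given $N$. Replace the random axis by $n\ge2$ equally spaced equatorial axes. For a qubit, $J_\psi=\int(1-u)^2(u+\epsilon)^{-1}d\mu$. At every equatorial state this is at least of order

$$\frac1n\sum_{j=1}^n\frac1{(j/n)^2+\epsilon}\asymp\min\bigl(n,\epsilon^{-1/2}\bigr),$$

and it has this order halfway between two axes. By Result 1, the accuracy at which the whole equator is resolved has order

$$(nN)^{-1/2}+N^{-2/3}.$$

About $N^{1/3}$ equally spaced axes therefore reach the optimal rate.

## V. Conclusions

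We have determined how far the benefit of alignment, observed in [1] for the axes of a qubit measurement, can be shared among many states. The largest volume of resolved states is known up to constants, including its logarithmic factor. Every exponent between the aligned and generic values occurs, and the largest dimension of the corresponding set of states grows linearly from zero to the dimension of all pure states. Among analytic families, only points and curves improve on the generic exponent. In each case, maximum likelihood over all density matrices attains the optimum, so prior knowledge is needed only in choosing the measurement.

The lower bounds concern a small neighborhood of a pure state, and we have not optimized the dependence of the constants on $d$. For $d\ge3$, Result 3 places the best exponent of a general set $E$ between $1+\dim_PE/(2d-2)$ and $1+\min(\dim_PE,2)/2$. Results 3(b) and 4 show that the dimension alone does not determine the number of trials needed in that case.
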